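# Simulating Experiments With Resets on a Single Trace: Randomized Procedures and the Optimal Overhead for Large Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most methods for inferring or testing a black box reset it before each query. Methods that avoid the reset have been designed one task at a time. We remove the reset from every bounded deterministic experiment, provided that a small probability of error is accepted and that the experiment may start from a state reached during the run. Suppose that an adaptive experiment asks $Q$ queries of length at most $\ell$, and fix the error probability. On a deterministic machine with $n$ states, $n$ unknown, the outcome can be obtained in polynomial time from one trace of length $O(n^2Q\ell\log n)$. For linear machines over any field, the overhead is polynomial in the number $f$ of inputs, $\ell$, and a given bound on the dimension, which may be logarithmic in the number of states. When $n$ is known and computation is unrestricted, the optimal length for machines with two outputs is $\Theta(nQ\ell/\log_f Q)$. This holds when $Q$ exceeds a fixed polynomial in $n,f,\ell$, and $\log_f Q$ is at most a small constant fraction of $n$ and of $\ell$. Applications include randomized polynomial-time inference of quotients with no reset, equivalence oracle or bound on the number of states.

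**Keywords:** Finite state machines, model inference, testing, reset, lower bounds.

## 1 Introduction

Automata learning [1], quotient inference [17] and black box checking [15] all compare the responses of a single state to many input sequences. A reset makes this possible. Many systems, however, cannot be reset or take too long to restart. Each query then moves the system, and the state that was being examined may never be seen again.

Groz, Simao, Petrenko and Oriat [7] showed how to infer a strongly connected machine in this situation, without an equivalence oracle. They assume a bound $n$ on the number of states and a characterization set of $p$ sequences. Their central tool, derived from a construction of Hennie [10], is a *localizer*. It determines the responses of one state to all $p$ sequences, although only one of them can be applied in a given visit. Their method is deterministic and uses $O(p(f+p)2^pn^{p+2})$ inputs, where $f$ is the size of the input set. They note that the localizer works for any set of sequences, and they propose weaker assumptions and inference of quotients as further goals.

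Other work on machines without reset also treats particular tasks. Rivest and Schapire [18] learn automata with homing sequences, and need a teacher in the general case. Teachers can be avoided for permutation automata [18], for randomly labelled automata [4], and for automata of small cover time [19]. Yannakakis and Lee [21] construct randomized checking sequences of polynomial length for a known specification. Later inference methods use SAT solving [16] or the heuristic $hW$ approach [5]. The latter has been adapted to machines with registers [6, 20].

We ask whether the reset can be removed from an *arbitrary* experiment, and at what price. The experiment asks at most $Q$ queries of length at most $\ell$, each of which may depend on earlier responses. With a reset it costs at most $Q\ell$ inputs. We want its complete outcome, as if all its queries had been asked in one state. For a fixed error probability, we prove the following.

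1. For a deterministic machine with $n$ states, $O(n^2Q\ell\log n)$ inputs and polynomial time suffice (Theorem 1). Nothing about the machine has to be known.
2. For a linear machine of dimension at most $r$, with $r$ known, $O(r^2(r+\ell)Q)+\mathrm{poly}(r,f,\ell)$ inputs and polynomially many field operations suffice (Theorem 2). Such a machine need never visit a state twice.
3. For any known class of at most $2^D$ deterministic systems, $O(DQ\ell/\log Q)$ inputs suffice if computation is unrestricted (Theorem 3).
4. For machines with at most $n$ states and two outputs, with $n$ known and computation unrestricted, the optimal length is
$$\Theta\!\left(\frac{n}{\log_f Q}\;Q\ell\right).$$
This holds whenever $f\ge2$, $Q\ge(2nf\ell)^{12}$ and $\lceil\log_f(Q\ell)\rceil\le\min(n/2,\ell/4)$ (Theorems 4 and 5). The lower bound already holds for strongly connected machines and a fixed list of queries.

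We know of no earlier simulation theorem for arbitrary experiments, nor of matching bounds on its overhead.

Several ingredients are borrowed. Running one copy of a learner for each response to a tentative homing sequence, and extending that sequence after an inconsistency, is due to Rivest and Schapire [18]. Theorem 1 combines this with random checks in the manner of [21]. Our other procedures use linear conjectures [3], prediction by linear span [12], suffixes of counterexamples [14], voting among candidates [8, 13], and stopping at a random time [9]. The saving of a logarithmic factor in Theorem 4 is related to known trade-offs between membership and equivalence queries [2, 11].

Section 2 fixes the definitions. Section 3 presents the polynomial-time procedures and Section 4 those that minimize length. Section 5 works through an example. Section 6 contains the theorems and their proofs. Section 7 examines the assumptions, and Section 8 concludes.

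## 2 Definitions

### 2.1 Basic definitions

A *machine* is a complete deterministic Mealy machine with input set $I$, output set $O$, transition function $\delta$ and output function $\lambda$. We put $f=|I|$ and extend $\delta$ and $\lambda$ to words. The word $\lambda(s,z)$ is the *response* of state $s$ to $z$, and $\varepsilon$ is the empty word. A machine with finitely many states is an *FSM*. We assume neither minimality nor strong connectivity unless we say so.

Two states are *$Z$-equivalent* if they have the same response to every word of $Z$. The set $Z$ is a *characterization set* if no two distinct states are $Z$-equivalent.

A *linear machine* of dimension $r$ over a field $\mathbb F$ has the row vectors of $\mathbb F^r$ as states, and has outputs in $\mathbb F^d$. It is given by matrices with $\delta(v,a)=vA_a$ and $\lambda(v,a)=vC_a$. For words we have $\delta(v,z)=vA_z$ and $\lambda(v,z)=vC_z$, where
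$$A_{uz}=A_uA_z,\qquad C_{uz}=[\,C_u\ \ A_uC_z\,].$$
We write $K(W)=\{x: xC_w=0\text{ for all }w\in W\}$. The set $W$ is *spanning* if $K(W)=K(I^*)$.

An FSM with $n$ states is linear of dimension $n$ when states and outputs are encoded as unit vectors. If $c$ such FSMs run side by side on the same inputs, their product has $n^c$ states but dimension at most $cn$.

### 2.2 Definitions for the simulation

An *experiment* $P$ of size $(Q,\ell)$ is a deterministic algorithm that asks input words, called *queries*, and receives a response to each. Whatever the responses, it asks between $1$ and $Q$ queries, each of length at most $\ell$. A *transcript* is the list of query–response pairs $(z,\tau)$ of a complete execution. It is *true at $s$* if $\lambda(s,z)=\tau$ for all its pairs. In that case it is exactly what $P$ would obtain with a reset to $s$.

Our procedures apply a single input sequence to the black box. A *simulator* returns a transcript that is true at some visited state. A *localizer* meets a stronger requirement: its transcript is true at the state in which it leaves the box. Both may err or fail with total probability at most $\eta\in(0,1)$. The *length* of a procedure is the number of inputs it applies. In running times, a call to $P$ counts as one step.

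To *check* a transcript is to draw one of its pairs $(z,\tau)$ uniformly, apply $z$, and compare the response with $\tau$. If the transcript is false at the current state, the check fails with probability at least $1/Q$.

**Quotients.** Let $W$ be nonempty. The *signature* $\mathrm{sig}(u)$ lists, for each $w\in W$, the last $|w|$ outputs of the response to $uw$.

The experiment $\mathrm{Quot}(W,N)$ starts with $U=\{\varepsilon\}$. It asks for the signatures of $\varepsilon$ and of all $ua$ with $u\in U$ and $a\in I$. It adds $ua$ to $U$ whenever its signature is new, and gives up if $U$ would exceed $N$ words. It asks at most $(1+Nf)|W|$ queries.

If it does not give up, it returns an FSM with state set $U$ and initial state $\varepsilon$. On input $a$, state $u$ emits the output observed for this $a$ after $u$, and moves to the word of $U$ with signature $\mathrm{sig}(ua)$. If the transcript is true at $s$, we call this FSM a *$W$-quotient rooted at $s$*, following [17].

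**Linear conjectures.** For a linear machine, signatures are vectors. A set $U\ni\varepsilon$ is *closed* if every $\mathrm{sig}(ua)$, with $u\in U$ and $a\in I$, lies in the span of the signatures of $U$. In that case choose $u_1,\dots,u_e\in U$ whose signatures form a basis of this span. Define $g$ and $H_a$ by
$$\mathrm{sig}(\varepsilon)=\sum_j g_j\,\mathrm{sig}(u_j),\qquad \mathrm{sig}(u_ia)=\sum_jH_a(i,j)\,\mathrm{sig}(u_j).$$
Let row $i$ of $G_a$ be the output for $a$ after $u_i$. The *conjecture* of $U$ is the linear machine with matrices $H_a,G_a$ and initial state $g$. If $e=0$, it always outputs zero.

## 3 Polynomial-time procedures

### 3.1 Finite state machines

The first procedure maintains a tree. Inner nodes are labelled by input words, and edges by responses. Each leaf runs its own copy of $P$ and holds a counter, initially zero. Nodes are numbered in order of creation, and node $i$ has the threshold $c_i=\lceil Q\ln(2i^2/\eta)\rceil$.

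**Tree procedure**

```
start with a single leaf
repeat                                          % one round
  x := root
  while x is an inner node do
    apply the label of x
    x := the child for the response             % a new leaf if missing
  if the transcript of x is incomplete then
    apply its next query and record the response
  else
    check the transcript of x
    if the pair (z,τ) was drawn and the response is τ' ≠ τ then
      make x an inner node with label z and new leaves for τ and τ'
    else
      increase the counter of x
      if it equals the threshold of x then return the transcript of x
```

### 3.2 Linear machines

The remaining procedures are localizers and share a stopping rule. They work in rounds, and a round may issue a *forecast*, which is a transcript claimed for the current state. Before starting, the procedure draws $t$ uniformly from $\{1,\dots,T\}$. In round $t$ it stops as soon as it has issued the forecast, and returns it. If round $t$ has no forecast, it fails. The values of $T$ are given in Section 6.

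A linear machine may never repeat a response, so one copy of $P$ per response is of no use. We predict responses by linear combination instead.

The procedure maintains a word $h$ and sets of words $U$ and $W$. Let $Z=U\,(I\cup\{\varepsilon\})\,W$. An *epoch* is a period during which $h$, $U$ and $W$ do not change. Each round begins by applying $h$ and observing a response $\sigma$. Two structures are emptied at the start of each epoch.

- For each $z\in Z$, a list $R_z$ holds pairs $(\sigma_i,\tau_i)$ of responses to $h$ and then to $z$, with the $\sigma_i$ linearly independent. We call $\sigma$ *covered* if, for every $z$, it can be written $\sum_i b_i\sigma_i$ using $R_z$. Its *table* is then $F_\sigma(z)=\sum_i b_i\tau_i$. The table is linear in $\sigma$ and, once defined, does not change during the epoch.
- There are $L$ lists of covered responses, called *layers*. We call $\sigma$ *trusted* if it lies in the span of every layer.

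The layers protect the conjecture from tables whose entries come from incompatible states.

To *audit* is to apply a uniformly random $z\in Z$ and, if the response differs from $F_\sigma(z)$, to set $h:=hz$.

**Linear procedure**

```
h := ε;  U := {ε};  W := {ε}
repeat                                          % one round
  apply h and observe σ
  if σ is not covered then
    choose z whose list R_z does not span σ
    apply z and append the new pair to R_z
  else if σ is not trusted then
    add σ to the first layer that does not span it
    audit
  else                                          % signatures come from F_σ
    let U_j be the set of words of U of length at most j
    let V_j be the span of their signatures
    take the least j with V_j = V_(j+1)
    if sig(ua) ∉ V_j for some u ∈ U_j, a ∈ I then
      add one such ua to U
    else
      forecast the transcript of P on the conjecture of U_j
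      with probability 1/2 audit; otherwise check the forecast
      if a check fails on query z then
        h := hz;  add all suffixes of z to W
```

The procedure gives up if it is about to extend $h$ more than $2r$ times, to add more than $r^2(r+1)$ words to $U$, or to add to $U$ a word longer than $r+1$.

## 4 Procedures that minimize length

We now disregard computation. Suppose that the box, with its initial state, belongs to a known class of at most $2^D$ initialized machines.

The *candidates* are the members of the class that agree with the trace so far, each in its own current state. They are updated after every input, and the box is always one of them. The *vote* on a word is a most frequent response to it among the candidates. The word is *$\theta$-contested* if the share of this response is less than $1-1/\theta$.

**Voting procedure**

```
repeat                                          % one round
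  run P, answering each query by the vote
  if some query is √Q-contested then apply one such query
  else forecast this transcript and check it
```

For FSMs, this gives $D$ of order $fn\log(n|O|)$, which is too large for the optimal bound. The next procedure uses the vote only to build a quotient, and runs $P$ on the quotient. It has integer parameters $k$ and $m$. We write $I^{<k}$ for the set of words of length less than $k$.

**Quotient procedure**

```
Y := {ε}
repeat                                          % one round
  W := I^{<k} Y
  run Quot(W,n), answering each query by the vote
  if some query is 4m-contested then apply one such query
  else
    forecast the transcript of P on the FSM returned by Quot
    with probability 1/(2n), check the transcript of Quot
    otherwise
      check the forecast
      if this check fails on query z then add all suffixes of z to Y
```

## 5 Example of simulation

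We run the tree procedure on the example machine of [7].

| state | input $a$ | input $b$ |
|---|---|---|
| 1 | output 1, go to 2 | output 1, go to 3 |
| 2 | output 0, go to 2 | output 0, go to 1 |
| 3 | output 0, go to 2 | output 1, go to 3 |

Let $P$ ask $a$ and then $b$, and let the box start in state 1. The first two rounds record $(a/1,\,b/0)$ at the root. This transcript is true at no state. Suppose that the third round checks $b$. The box is back in state 1 and answers 1, so the root becomes an inner node with label $b$ and leaves for the responses 0 and 1.

The next four rounds produce
$$b/1\ \ a/0,\qquad b/0\ \ a/1,\qquad b/0\ \ b/1,\qquad b/1\ \ b/1 .$$
The leaf for 0 now holds $(a/1,\,b/1)$, which is true at state 1. The leaf for 1 holds $(a/0,\,b/1)$, which is true at state 3. Since $b/0$ always leads to state 1 and $b/1$ always leads to state 3, all later checks succeed. One of these two transcripts is returned.

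## 6 Proofs and complexity

### 6.1 Proof of the tree procedure

**Theorem 1.** *On any FSM with $n$ states, the tree procedure is a simulator with error at most $\eta$. It does not use $n$. It runs in polynomial time, and its length is always $O(n^2Q\ell\log(2n/\eta))$.*

**Proof.** For a node $x$, let $E(x)$ be the set of states from which a walk started at the root would reach $x$. Labels never change, so this set is fixed once $x$ exists.

Every $E(x)$ is nonempty. For a leaf created for a response just observed, the state at the start of the current round is a witness. For the leaf created for the recorded response $\tau$, a witness is the state at the start of the round that recorded $(z,\tau)$.

Distinct leaves have disjoint sets, so there are at most $n$ leaves. Every inner node has at least two children. Hence there are at most $n-1$ inner nodes and at most $2n-1$ nodes in all. A round therefore costs at most $n\ell$ inputs. At most $Q+c_i$ rounds end at node $i$ while it is a leaf. This gives the bounds on length and time.

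Consider the completed transcript of leaf $i$. Given the past, a check made at a state where the transcript is false succeeds with probability at most $1-1/Q$. So the probability that it passes $c_i$ checks, all at such states, is at most $(1-1/Q)^{c_i}\le\eta/(2i^2)$. These bounds sum to less than $\eta$. Outside these events, the returned transcript is true at one of the states where it was checked. QED.

**Corollary 1.** *Let $Z$ be any set of $p\ge1$ words of length at most $\ell_Z$. For an FSM with an unknown number $n$ of states, a $Z$-quotient rooted at a visited state can be inferred without reset or oracle. With probability at least $1-\eta$, the result is correct, the time is polynomial, and the length is*
$$O\big(n^3fp\,(n+\ell_Z)\log(2n/\eta)\big).$$
*If the FSM is strongly connected and $Z$ is a characterization set, a correct quotient is isomorphic to the FSM, up to the choice of initial state.*

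**Proof.** For $j=0,1,\dots$, simulate $\mathrm{Quot}(Z,2^j)$ with error $\eta/(2(j+1)^2)$, until it does not give up. With probability at least $1-\eta$, each of these transcripts is true at a visited state, and then the last $2^j$ is less than $2n$. The experiment has size $((1+2^jf)p,\ 2^j+\ell_Z)$, so Theorem 1 gives the length.

If $Z$ is a characterization set and $s$ is the root, the map $u\mapsto\delta(s,u)$ is injective and preserves outputs and transitions. Its image is closed under transitions. Strong connectivity makes it surjective. QED.

### 6.2 Proof of the linear procedure

**Theorem 2.** *Let the box be a linear machine of dimension at most $r$ over a known field, with $r$ given. For suitable $L$ and $T$, the linear procedure is a localizer with error at most $\eta$ and length*
$$O\!\left(\frac{r^2(r+\ell)}{\eta}\Big(Q+r^7f\ell\log\frac{2r}{\eta}\Big)\right).$$
*It uses a number of field operations polynomial in $r,f,d,\ell,Q$ and $1/\eta$.*

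We need two lemmas. The first serves all three localizers. Call a round *bad* if it issues no forecast, or issues one that is false at the current state.

**Lemma 1.**

*(a) Suppose that certain rounds are marked, according to the history before a random choice. Suppose that in a marked round this choice raises an alarm with conditional probability at least $\rho$, and that at most $J$ marked rounds can raise an alarm. Then the expected number of marked rounds is at most $J/\rho$.*

*(b) Suppose that, when run for $T$ full rounds, a procedure gives up with probability at most $\gamma$ and performs at most $\beta$ bad rounds in expectation. Then, with the stopping rule, its error is at most $\gamma+\beta/T$.*

**Proof.** For (a), the expected number of alarms in marked rounds is at least $\rho$ times the expected number of marked rounds. For (b), $t$ is independent of the other random choices, so it may be drawn after all the rounds have been run. QED.

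**Lemma 2.** *Let a conjecture be built from a closed set, using the true responses of a state $y$. If its response to $z$ differs from $yC_z$, then $xC_{z'}\ne0$ for some $x\in K(W)$ and some suffix $z'$ of $z$.*

**Proof.** Let $X$ have rows $yA_{u_i}$. By construction $G_a=XC_a$. Moreover $K(W)$ contains $y-gX$ and the rows of every $XA_a-H_aX$. Let $G_{z'}$ be the response matrix of the conjecture for a word $z'$.

Suppose that $K(W)C_{z'}=0$ for all suffixes $z'$ of $z$. Induction on the length of a suffix $az'$ gives
$$XC_{az'}=[\,XC_a\ \ XA_aC_{z'}\,]=[\,G_a\ \ H_aXC_{z'}\,]=[\,G_a\ \ H_aG_{z'}\,]=G_{az'}.$$
Hence $yC_z=gXC_z=gG_z$, which is the response of the conjecture. QED.

**Proof of Theorem 2.** The limits at which the procedure gives up ensure that $|U|\le3r^3$ and $|W|\le3r\ell$. So $|Z|\le m:=9(f+1)r^4\ell$. There are at most $E:=5r^3$ epochs. Words of $Z$ have length at most $r+2+\ell$, so a round costs at most $(2r+1)(r+2+\ell)$ inputs. Set $L=\lceil2m\ln(2E/\eta)\rceil$.

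*Trusted tables are consistent.* Call a round *faulty* if $\sigma$ is covered and some entry of $F_\sigma$ is false at the state reached after $h$. A faulty round ends the epoch with conditional probability at least $1/(2m)$. Let $\mathcal G$ be the event that no epoch survives $L$ faulty rounds. It fails with probability at most $E(1-1/(2m))^L\le\eta/2$.

Assume $\mathcal G$ and consider a trusted $\sigma$. Each round contributes to at most one layer, so some layer has received nothing from a faulty round. Write $\sigma=\sum b_i\sigma_i$ in that layer. Let $v_i$ be the state at the start of the round that contributed $\sigma_i$, and put $x=\sum b_iv_i$. By linearity of the table,
$$xC_h=\sigma,\qquad F_\sigma(z)=xA_hC_z\quad\text{for all }z\in Z. \tag{1}$$
Thus the whole table is true at the single vector $y=xA_h$, even if the box is in another state.

*On $\mathcal G$, the limits on $U$ are respected.* By (1), $\mathrm{sig}(u)$ is a linear function of $yA_u$. The spaces $V_j$ therefore have dimension at most $r$, and the chosen $j$ is at most $r$. An added word $ua$ has length at most $j+1\le r+1$, and its signature lies outside $V_j=V_{j+1}$. So $A_{ua}$ is outside the span of the matrices of the words of the same length already in $U$. Hence at most $r^2$ words of each length are added.

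*On $\mathcal G$, the limit on $h$ is respected.* Consider
$$\Psi=\operatorname{rank}C_h+\operatorname{codim}K(W).$$
It lies between $0$ and $2r$ and never decreases. We show that every extension of $h$ increases it. Let $v$ be the state at the start of the round.

- Suppose that an audit fails on $z$. Write $\sigma=\sum b_i\sigma_i$ using $R_z$, and let $v_i$ be the states at the start of the corresponding rounds. The vector $v-\sum b_iv_i$ is annihilated by $C_h$ but not by $C_{hz}$. So the rank increases.
- Suppose that a check fails on $z$, and take $x,y$ as in (1). If the response of the conjecture differs from $yC_z$, then $K(W)$ shrinks by Lemma 2. Otherwise the observed response differs from $yC_z$. Then $v-x$ is annihilated by $C_h$ but not by $C_{hz}$, and the rank increases.

The procedure therefore gives up with probability at most $\eta/2$.

*Bad rounds.* Responses to $h$ lie in a space of dimension at most $r$. An epoch thus has at most $rm$ uncovered rounds, at most $rL$ covered but untrusted rounds, and at most one round that adds to $U$. These are the only rounds without a forecast.

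A false forecast causes a failed check with probability at least $1/(2Q)$, and no run has more than $2r+1$ failed checks. By Lemma 1(a), the expected number of bad rounds is at most
$$\beta=E(rm+rL+1)+2Q(2r+1).$$
Take $T=\lceil2\beta/\eta\rceil$. Lemma 1(b) bounds the error, and multiplying $T$ by the cost of a round gives the length. Each round solves polynomially many linear systems of polynomial size. QED.

**Corollary 2.** *Suppose that a bound $r$ on the dimension of a linear machine and a nonempty spanning set $W$ are given. Then, with probability at least $1-\eta$, one can infer without reset or oracle a linear machine with the same responses as the final state of the box. The length and the number of field operations are polynomial in $r,f,d,1/\eta$ and the total size of $W$.*

**Proof.** Let $P$ start from $U=\{\varepsilon\}$ and add words $ua$ with signatures outside the current span until $U$ is closed. On true responses it makes at most $r$ additions, and we stop it if it needs more. Apply Theorem 2. Since $W$ is spanning, Lemma 2 shows that the conjecture is right on every word. QED.

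### 6.3 Proof of the voting and quotient procedures

Two counts are used in both proofs. Applying a $\theta$-contested word removes more than a fraction $1/\theta$ of the candidates, whatever the response. This happens at most $\theta D$ times. A response that contradicts the vote on an uncontested word leaves at most a fraction $1/\theta$ of the candidates. This happens at most $D/\log_2\theta$ times.

**Theorem 3.** *Let the box belong to a known class of at most $2^D$ initialized machines, not necessarily finite-state. Let $D\ge1$ and $Q\ge4$. For suitable $T$, the voting procedure is a localizer with error at most $\eta$ and length $O(DQ\ell/(\eta\log Q))$.*

**Proof.** At most $D\sqrt Q$ rounds have no forecast, and at most $2D/\log_2Q$ checks fail. By Lemma 1(a), the expected number of bad rounds is at most
$$\beta=D\sqrt Q+2DQ/\log_2Q.$$
Take $T=\lceil\beta/\eta\rceil$ and apply Lemma 1(b). A round costs at most $\ell$ inputs. QED.

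**Theorem 4.** *Let the box be an FSM with at most $n$ states, where $n$, $I$ and $O$ are known and $f,|O|\ge2$. Suppose that $(nf\ell|O|)^{12}\le Q\le f^n$. For suitable parameters, the quotient procedure is a localizer with error at most $\eta$ and expected length*
$$O\!\left(\frac{nQ\ell}{\eta\log_fQ}\right).$$

The saving comes from the following lemma: one counterexample to a quotient yields $k$ new classes.

**Lemma 3.** *Let $\varepsilon\in Y$, $k\ge1$ and $W=I^{<k}Y$. Let $H$ be a $W$-quotient of an FSM, rooted at $s$. If the response of $H$ to $z$ differs from $\lambda(s,z)$, then adding the suffixes of $z$ to $Y$ increases the number of $Y$-equivalence classes of the FSM by at least $k$.*

**Proof.** First, some suffix of $z$ separates two $W$-equivalent states. Suppose not. We show by induction on the suffix that every state $u$ of $H$ has the same response to it as $\delta(s,u)$. For a suffix $ay$, the first outputs agree by the definition of $H$. If $u'$ is the successor of $u$ under $a$, then $\delta(s,ua)$ and $\delta(s,u')$ are $W$-equivalent. They therefore agree on $y$, and the induction hypothesis applies to $u'$. Taking $u=\varepsilon$ and the suffix $z$ gives a contradiction.

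Write $\equiv_j$ for equivalence with respect to $I^{<j+1}Y$. Thus $\equiv_0$ is $Y$-equivalence and $\equiv_{k-1}$ is $W$-equivalence. The *depth* of a word is the least $j$ such that $\equiv_j$-equivalent states always agree on it.

The empty word has depth $0$. States related by $\equiv_{j+1}$ give the same output on any input $a$, and their successors under $a$ are related by $\equiv_j$. So the depth of $ay$ exceeds that of $y$ by at most one. Some suffix of $z$ has depth at least $k$. Hence there are suffixes $y_1,\dots,y_k$ of depths exactly $1,\dots,k$.

The word $y_j$ separates two states related by $\equiv_{j-1}$. These states agree on $Y$ and on $y_1,\dots,y_{j-1}$. Adding $y_1,\dots,y_k$ in this order therefore refines the partition strictly each time. QED.

**Proof of Theorem 4.** Take the class of all initialized FSMs on the state set $\{1,\dots,n\}$. A smaller box is padded with unreachable states. Set
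$$D=\lceil(fn+1)\log_2(n|O|)\rceil,\qquad k=\lfloor\tfrac12\log_fQ\rfloor,$$
$$J=(4n+1)(D+1),\qquad m=(1+nf)f^k(1+J\ell).$$
The class has at most $2^D$ members, and $1\le k\le n$.

*The set $Y$ stays small.* We show that $Y$ is updated at most $J$ times. As long as at most $J$ updates have been made, $\mathrm{Quot}$ asks at most $m$ queries. If none is contested, at least three quarters of the candidates agree with its whole transcript. In particular, $\mathrm{Quot}$ does not give up.

At an update, *credit* every candidate that agreed with the transcript of $\mathrm{Quot}$ and survives the failed check. By Lemma 3, a credited candidate gains at least $k$ classes. So each candidate is credited at most $n/k$ times.

For $0\le j\le D$, consider the period in which the number of candidates lies in $(2^{j-1},2^j]$. At most $n2^j$ credits are given in it. An update that starts and ends in this period credits more than $2^{j-1}-2^j/4=2^{j-2}$ candidates. So there are at most $4n$ such updates, and at most one more that leaves the period. Summing over $j$ shows that a $(J+1)$-th update cannot occur.

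*Bad rounds.* They are of three kinds.

1. The round has no forecast. There are at most $4mD$ such rounds.
2. There is a forecast, and the transcript of $\mathrm{Quot}$ is false at the current state. A check of this transcript then fails with probability at least $1/(2nm)$. Such a failure contradicts an uncontested vote, so it occurs at most $D$ times. By Lemma 1(a), there are at most $2nmD$ such rounds in expectation.
3. The transcript of $\mathrm{Quot}$ is true and the forecast is false. A check of the forecast then fails with probability at least $1/(2Q)$. Each such failure credits the box itself, so it occurs at most $n/k$ times. There are at most $2nQ/k$ such rounds in expectation.

We have $D^2=O(f^2n^3|O|)$ and $f^k\le\sqrt Q$. Hence
$$kmD=O(f^k\,n^6f^3\ell|O|)=O(Q).$$
The expected number of bad rounds is therefore $O(nQ/k)$. By Lemma 1(b), $T=O(nQ/(k\eta))$ suffices.

*Length.* A query of $\mathrm{Quot}$ has length at most $n+k+\ell\le3n\ell$. Rounds without a forecast cost at most $12nmD\ell=O(nQ\ell/k)$ inputs in total. Any other round costs at most $\ell+3n\ell/(2n)$ inputs in expectation. QED.

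### 6.4 Lower bound

**Theorem 5.** *Let $f\ge2$, $k=\lceil\log_f(Q\ell)\rceil$ and $\ell\ge4k$. Let $\mu$ be an integer with $1\le\mu\le Q/200$. There exist a non-adaptive experiment of size $(Q,\ell)$ and a family of at most $(Q\ell)^{2\mu}$ initialized FSMs with the following properties.*

*(a) Each FSM is strongly connected, with $f$ inputs, two outputs and at most $2k\mu$ states.*

*(b) Suppose that a procedure without reset returns, on each member and with probability at least $2/3$, a transcript true at some state of that member. Then its expected length on some member is at least $\mu Q\ell/640$.*

The machines have $\mu$ levels, each with two hidden exits. A true transcript reveals both exits of a level, whereas a procedure that finds one exit has left the level.

**Proof.** *The experiment.* Let $b=\lceil\ell/2\rceil$. A de Bruijn word of order $k$ over $I$ contains every word of length $k$ exactly once as a factor, and $f^k\ge Qb$. Divide its first $Qb$ factors of length $k$ into $Q$ consecutive groups of $b$. Each group is covered by a piece of the word of length $b+k-1$.

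Choose an input $a$ that ends at most half of these $Qb$ factors. Call *patterns* those among them that do not end in $a$. Their number $N$ satisfies $Q\ell/4\le N\le Q\ell$. The queries are the $Q$ pieces, each preceded by $a^{k-1}$. They have length $b+2k-2\le\ell$. For a pattern $\alpha$, let $z(\alpha)$ be the query of its group.

*The machines.* For each level $i=1,\dots,\mu$, draw patterns $\alpha_i$ and $\beta_i$ uniformly and independently. In level $i$, the machine outputs $0$ until the input read since it entered the level ends with $\alpha_i$ or $\beta_i$. On that input it outputs $1$ and enters the next level, cyclically. It starts at the entry of level 1.

Within a level, the state is the longest suffix of the input read there that is a proper prefix of $\alpha_i$ or $\beta_i$. This takes at most $2k-1$ states, all reachable from the entry. From each of them, some prefix of $\alpha_i$ leads to the next entry. This proves (a).

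*A true transcript names two patterns.* For a transcript, let $\Gamma$ be the set of length-$k$ factors of its queries that end at the first $1$ of the corresponding response.

Apply a query in any state of level $i$. No pattern is completed during $a^{k-1}$. The first $1$ therefore marks the first occurrence of $\alpha_i$ or $\beta_i$ inside the query.

Call level $i$ *regular* if $\beta_i$ does not occur in $z(\alpha_i)$ and $\alpha_i$ does not occur in $z(\beta_i)$. A transcript true at a state of a regular level $i$ has $\Gamma=\{\alpha_i,\beta_i\}$. A level is irregular with probability at most $2\ell/N\le8/Q$.

*One passage does not reveal both patterns.* Let $\mathcal F_i$ be the event that the procedure halts after seeing fewer than $\mu$ ones and returns a transcript with $\Gamma=\{\alpha_i,\beta_i\}$. Fix its random choices and the patterns of all other levels. This fixes the run up to its first entry into level $i$, if there is one. It also fixes the sequence $\xi$ that the procedure would apply from then on if it saw only zeros.

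The run leaves level $i$ at the end of the first occurrence in $\xi$ of one of the $N$ patterns, or it never leaves. This gives at most $N+1$ cases. Each case determines the run until the $\mu$-th one, since no level is re-entered earlier. So at most $N+1$ transcripts can be returned before that time, and each names at most two ordered pairs $(\alpha_i,\beta_i)$. Hence
$$\Pr[\mathcal F_i]\le\frac{2(N+1)}{N^2}\le\frac4N\le\frac4Q.$$
The probability that the procedure succeeds after seeing fewer than $\mu$ ones is thus at most $12\mu/Q\le0.06$.

*Passages are slow.* Call a level *fast* if its first passage is completed within $N/40$ inputs. That many inputs of $\xi$ contain at most $N/40$ patterns. So a level is fast with probability at most $1/20$. By Markov's inequality, the probability that at least half of the levels are fast is at most $1/10$.

With probability at least $2/3-0.06-0.1>1/2$, the procedure therefore passes through all levels, and more than half of these passages are not fast. It then applies at least $\mu N/80\ge\mu Q\ell/320$ inputs. Averaging over the machines gives (b). QED.

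**Corollary 3.** *Fix the error at $1/3$ and allow unrestricted computation. Let $f\ge2$, $k=\lceil\log_f(Q\ell)\rceil$ and $\ell\ge4k$. For simulators and for localizers, the optimal expected length, in the worst case over experiments of size $(Q,\ell)$ and over boxes, is:*

*(a) $\Theta(nQ\ell/\log_fQ)$ for FSMs with two outputs and at most $n$ states, if $n$ is known, $n\ge2k$ and $Q\ge(2nf\ell)^{12}$;*

*(b) $\Theta(DQ\ell/\log Q)$ for the worst known class of at most $2^D$ initialized machines, if $\ell\le Q$ and $2\log_2(Q\ell)\le D\le Q/100$.*

**Proof.** The upper bounds are Theorems 4 and 3. For the lower bounds, apply Theorem 5 with $\mu=\lfloor n/(2k)\rfloor$ and with $\mu=\lfloor D/(2\log_2(Q\ell))\rfloor$, respectively. In both cases $\log(Q\ell)\le2\log Q$. QED.

## 7 Discussion

Our transcripts refer to a state reached during the run. The initial state cannot be required in general, because the first input may leave it forever. This is harmless when inferring a strongly connected machine. A method that checks a property of the initial state will, once simulated, check that property of another state.

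Our procedures are randomized and may err, whereas the method of [7] is certain under its assumptions. In exchange, Corollary 1 needs no bound on the number of states, is linear in $p$, and has a precise meaning when the given set is not a characterization set. We do not give a deterministic polynomial-time simulator.

Randomized experiments on an FSM can be simulated by fixing their random choices first. The state chosen by the simulator may depend on these choices. If the experiment errs with probability at most $\gamma$ from each fixed state, a union bound shows that the simulated experiment errs with probability at most $\eta+n\gamma$.

The optimal length in Corollary 3(a) is attained by a procedure that enumerates machines. In polynomial time we obtain the overhead $O(n^2\log n)$, against the optimal $\Theta(n/\log_fQ)$. We have not closed this gap. We have also not tried to optimize the polynomial threshold on $Q$ in Theorem 4 or the additive term in Theorem 2.

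## 8 Conclusion

The localizer of [7] predicts the responses of one state to a fixed set of sequences. With a small probability of error, this idea extends to every bounded adaptive experiment, in polynomial time for FSMs and for linear machines of bounded dimension. For large experiments in the range of Corollary 3(a), doing without the reset multiplies the worst-case number of inputs by $\Theta(n/\log_fQ)$.

Two questions remain: whether this factor can be reached in polynomial time, and what the exact overhead is for small experiments.
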